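# A Short Proof of Asymptotic Normality for a Robust Estimator on Finitely Many Categories

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Welz (2024) states that a minimum disparity estimator with clipped Pearson residuals is asymptotically Gaussian for i.i.d. data on finitely many categories, whether or not the model is correct. I give an elementary proof of about one page, consistency included. The theorem is proved for a compact parameter space, a unique interior estimand, positive and continuously differentiable model probabilities that are twice differentiable at the estimand, and no population residual at the clipping constant. The population Hessian is taken to be invertible, as the original covariance formula presupposes. Three of the nine original assumptions are not used. The proof rests on the fact that the estimating equation is locally an exactly affine function of the cell frequencies. It needs no uniform convergence, no preliminary rate of convergence, no expansion of the empirical loss or its gradient, and no implicit function theorem.

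KEYWORDS: Asymptotic normality, minimum disparity estimation, categorical data, misspecified models
JEL CODES: C13, C18, C35.

## 1 Introduction

Models for categorical data are often fitted to samples in which some observations, such as careless survey answers, do not follow the model. Welz (2024) limits their influence by using a minimum disparity estimator (Lindsay, 1994) with the clipped loss of Ruckstuhl & Welsh (2001). Inference with this estimator rests on his Theorem 2, which gives a Gaussian limit with a sandwich covariance matrix. The original proof runs through four lemmas, an equicontinuity argument, a multivariate Berry–Esseen bound, and several Taylor expansions.[^1]

I prove the theorem by a shorter route. In the estimating equation, a cell with frequency $f$ and model probability $p$ enters with weight $\min\{f,cp\}$, where $c$ is the clipping constant. Near the population values, the assumptions fix which argument attains each minimum. Replacing sample frequencies by population frequencies therefore changes the equation by an *exactly linear* term. Together with the definition of a derivative, this gives, almost surely for all large sample sizes $N$,

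$$
M_N(\widehat\theta_N-\theta_0)=W(\widehat\theta_N)(\widehat f_N-f_\varepsilon). \tag{1}
$$

Here $\widehat\theta_N-\theta_0$ is the estimation error, $\widehat f_N-f_\varepsilon$ is the error of the cell frequencies, and both matrices converge. If the limit of $M_N$ is invertible, the central limit theorem and Slutsky's lemma finish the proof. Section 3.3 lists the compactness, identification, smoothness, and no-tie conditions under which (1) holds. All of them are among the original assumptions.

The literature offers two other routes to results of this kind. The first expands the empirical estimating equation. The closest instance is the revision of the source paper (Welz, 2026, Theorem 2), which also covers other losses and countable sample spaces that I do not treat. It assumes a twice continuously differentiable model, uses locally uniform convergence of the empirical Hessian, and controls a Taylor remainder in the frequencies. Wei et al. (2026, Theorem 2) treat the Hellinger loss briefly by expanding jointly in the parameter and the frequencies. Their remainder is stated to be $o_{\mathbb P}(N^{-1/2})$, which takes a preliminary root-$N$ bound on the estimator to justify.

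The second route first shows that the minimizer is a differentiable function of the frequencies and then applies the delta method. Cox (1984) does this for maximum likelihood with the implicit function theorem. Geenens et al. (2024, Theorem 19), extending Jiménez-Gamero et al. (2011), do it for misspecified models. They require a strictly convex loss and two continuous derivatives of both loss and model, which the present setting does not provide. Identity (1) removes the intermediate steps of both routes.

The ingredients of my argument are classical. The form of the gradient is Lindsay's (1994), and its clipped version is that of Ruckstuhl & Welsh (2001). Consistency follows from the usual compactness argument for minimum distance functionals (e.g., Beran, 1977). Linearizing the population equation instead of the empirical one goes back to Huber (1967), and Birch (1964) already treated multinomial models with differentiability at a single point. Writing an increment as a convergent matrix times the displacement is Carathéodory's formulation of the derivative (see Acosta & Delgado, 1994). My contribution is to notice that, for this loss, the stochastic approximation in Huber's scheme can be replaced by an identity, and to assemble the resulting proof.

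Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. Appendix A explains the role of the invertible Hessian, and Appendix B contains the complete proofs.

Vectors are columns, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The arrows $\xrightarrow{\text{a.s.}}$ and $\xrightarrow{\text{d}}$ indicate almost sure and weak convergence as $N\to\infty$. Gaussian laws may be degenerate.

## 2 Setup and modeling framework

### 2.1 Model

Let $\mathcal Z=\{z_1,\dots,z_m\}$ be a finite set of cells, and let $\mathcal F$ be the set of probability mass functions on $\mathcal Z$, viewed as vectors in $\mathbb R^m$. A model specifies an element $(p_z(\theta))_{z\in\mathcal Z}$ of $\mathcal F$ for each $\theta\in\Theta\subset\mathbb R^d$.

### 2.2 Misspecification and sampling

The observations $Z_1,Z_2,\dots$ are i.i.d. with mass function

$$
f_\varepsilon(z)=(1-\varepsilon)p_z(\theta_*)+\varepsilon h(z),
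$$

where $\theta_*\in\Theta$, $\varepsilon\in[0,1]$, and $h\in\mathcal F$. Thus $f_\varepsilon$ may be any element of $\mathcal F$, including one with empty cells.

Let $\widehat f_N(z)=N^{-1}\sum_{i=1}^N\mathbb 1\{Z_i=z\}$. The vector $\widehat f_N$ is an average of bounded i.i.d. vectors with mean $f_\varepsilon$ and covariance matrix $\Omega=\operatorname{diag}(f_\varepsilon)-f_\varepsilon f_\varepsilon^\top$. The strong law of large numbers and the central limit theorem give

$$
\widehat f_N\xrightarrow{\text{a.s.}}f_\varepsilon,
\qquad
\sqrt N(\widehat f_N-f_\varepsilon)\xrightarrow{\text{d}}\mathrm N_m(0,\Omega). \tag{2}
$$

## 3 Methodology

### 3.1 Estimator

For $c\in[1,\infty]$ and $f\in\mathcal F$, define the loss

$$
L(\theta,f)=\sum_{z\in\mathcal Z}p_z(\theta)\,\rho\!\left(\frac{f(z)}{p_z(\theta)}\right),
\qquad
\rho(x)=\begin{cases}x\log x & \text{if } 0\le x\le c,\\ x(\log c+1)-c & \text{if } x>c,\end{cases} \tag{3}
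$$

with $0\log0=0$.[^2] The ratios $f(z)/p_z(\theta)$ are the Pearson residuals. The estimator $\widehat\theta_N$ is any measurable minimizer of $L(\cdot,\widehat f_N)$ over $\Theta$, and it need not be unique. The choice $c=\infty$ gives maximum likelihood.

### 3.2 Estimand

The target is the minimizer $\theta_0$ of the population loss $L(\cdot,f_\varepsilon)$. When $\varepsilon>0$, it may differ from $\theta_*$.

### 3.3 Assumptions

The labels below match those in Welz (2024).

**Assumption Set A (reduced).**

- **A.1** The clipping constant $c$ lies in $[1,\infty]$.
- **A.2** The set $\Theta$ is compact.
- **A.3** The function $L(\cdot,f_\varepsilon)$ has exactly one minimizer $\theta_0$, which lies in the interior of $\Theta$.
- **A.4** Each $p_z$ is continuously differentiable on $\Theta$, and its gradient is differentiable at $\theta_0$.
- **A.6** Each $p_z$ is strictly positive on $\Theta$.
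- **A.9** No cell satisfies $f_\varepsilon(z)/p_z(\theta_0)=c$.

The original set also asks for finite gradients (A.5, already implied by A.4), more than $d$ populated cells (A.7), and convexity of the population loss near $\theta_0$ (A.8). I do not use these three conditions.

### 3.4 Asymptotic analysis

The two theorems below are Theorems 1 and 2 of Welz (2024) under the reduced assumptions. Both are proved in Appendix B.

**Theorem 1** (Consistency)**.** *If A.1–A.4 and A.6 hold, then $\widehat\theta_N\xrightarrow{\text{a.s.}}\theta_0$.*

To describe the limit law, let $s_z(\theta)=\nabla\log p_z(\theta)$, and let $Q_z$ be the Jacobian of $s_z$ at $\theta_0$. The matrix $Q_z$ is symmetric, as is the second derivative of any function whose gradient is differentiable at the point in question (Dieudonné, 1969, 8.12.2). Put

$$
x_z(\theta)=\frac{f_\varepsilon(z)}{p_z(\theta)},
\qquad
w(x)=\begin{cases}1&\text{if }x\le c,\\ c/x&\text{if }x>c.\end{cases}
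$$

Let $W(\theta)$ be the $d\times m$ matrix whose column for cell $z$ is $s_z(\theta)\mathbb 1\{x_z(\theta)\le c\}$. Finally, define the symmetric matrices

$$
U=W(\theta_0)\,\Omega\,W(\theta_0)^\top,
\qquad
M=\sum_{z\in\mathcal Z}f_\varepsilon(z)\Big(w'(x_z)\,x_z\,s_zs_z^\top-w(x_z)\,Q_z\Big), \tag{4}
$$

with $x_z$ and $s_z$ evaluated at $\theta_0$. These are the matrices $\boldsymbol U(\boldsymbol\theta_0)$ and $\boldsymbol M(\boldsymbol\theta_0)$ of Welz (2024).

**Theorem 2** (Asymptotic normality)**.** *If A.1–A.4, A.6, and A.9 hold and $M$ is invertible, then*

$$
\sqrt N(\widehat\theta_N-\theta_0)\xrightarrow{\text{d}}\mathrm N_d\big(0,\;M^{-1}UM^{-1}\big).
$$

Invertibility of $M$ does not narrow the original theorem, whose conclusion contains $M^{-1}$. I state it explicitly because, contrary to the discussion of A.7 in Welz (2024), it does not follow from A.1–A.9 (see Appendix A). The original proof also inverts $U$, which may be singular here.

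## 4 Conclusion

Clipping makes the loss less smooth, but it also makes the estimating equation piecewise affine in the data. Under the assumptions of Theorem 2, the sample and population equations eventually lie on the same piece, so they can be subtracted exactly. The only function left to linearize is the nonrandom population gradient, at the single point $\theta_0$. The argument relies on A.9 and on the finiteness of $\mathcal Z$, and I make no claim when either fails.

## A Additional theoretical results

The following example is not needed for the proofs. It shows that A.1–A.9 can all hold while $M$ is singular and no root-$N$ limit exists. Geenens et al. (2024, Remark 2) make the analogous point about singular Hessians for smooth divergences.

**Example A.1.** Take $\mathcal Z=\{0,1\}$, $\Theta=[-\tfrac12,\tfrac12]$, $p_1(\theta)=1-p_0(\theta)=\tfrac12+\theta^3$, $\theta_*=0$, $\varepsilon=0$, and $c=3$. Every Pearson residual is at most $8/3<c$, so $L$ is the Kullback–Leibler divergence. In particular,

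$$
L(\theta,f_\varepsilon)=-\tfrac12\log(1-4\theta^6),
$$

which is convex and uniquely minimized at $\theta_0=0$. The model is smooth and positive, and $2>d=1$ cells are populated. Hence all nine original assumptions hold. However, $s_z(0)=Q_z=0$ for both cells, so $M=0$.

With probability tending to one, $\widehat f_N$ belongs to the model, and then $\widehat\theta_N^{\,3}=\widehat f_N(1)-\tfrac12$. Therefore $\sqrt N\,\widehat\theta_N^{\,3}\xrightarrow{\text{d}}\mathrm N(0,\tfrac14)$, and $\sqrt N|\widehat\theta_N|=N^{1/3}|\sqrt N\,\widehat\theta_N^{\,3}|^{1/3}$ diverges in probability.

## B Proofs

### B.1 Lemma

For $\theta\in\Theta$ and $f\in\mathcal F$, put

$$
\eta(\theta,f)=-\sum_{z\in\mathcal Z}\min\{f(z),\,c\,p_z(\theta)\}\,s_z(\theta). \tag{B.1}
$$

**Lemma B.1.** *Let A.1, A.3, A.4, A.6, and A.9 hold.*

*(i) For every $f\in\mathcal F$, the gradient of $L(\cdot,f)$ on the interior of $\Theta$ is $\eta(\cdot,f)$.*

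*(ii) The map $\eta(\cdot,f_\varepsilon)$ is differentiable at $\theta_0$ with Jacobian $M$.*

*Proof.* (i) For $x>0$, one has $\rho'(x)=1+\log\min\{x,c\}$, so $\rho(x)-x\rho'(x)=-\min\{x,c\}$. Thus, for $a>0$, the map $p\mapsto p\rho(a/p)$ has derivative $-\min\{a/p,c\}$ on $(0,\infty)$. The same is true for $a=0$, when the map vanishes identically. The chain rule and $\nabla p_z=p_zs_z$ now give (B.1).

(ii) Since $\min\{x,c\}=xw(x)$,

$$
\eta(\theta,f_\varepsilon)=-\sum_{z\in\mathcal Z}f_\varepsilon(z)\,w(x_z(\theta))\,s_z(\theta).
$$

At $\theta_0$, the map $s_z$ is differentiable with Jacobian $Q_z$, and $x_z$ has gradient $-x_zs_z$. By A.9, $w$ is differentiable at $x_z(\theta_0)$. The product and chain rules give the matrix $M$ in (4). ■

### B.2 Proof of Theorem 1

The function $\rho$ is continuous, and each $p_z$ is continuous and positive. Hence $L$ is continuous on $\Theta\times\mathcal F$, and minimizers exist by compactness.

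Fix a sample path along which $\widehat f_N\to f_\varepsilon$. By (2), almost every path qualifies. If a subsequence of $\widehat\theta_N$ converges to $\bar\theta\in\Theta$, then passing to the limit in

$$
L(\widehat\theta_N,\widehat f_N)\le L(\theta_0,\widehat f_N)
$$

gives $L(\bar\theta,f_\varepsilon)\le L(\theta_0,f_\varepsilon)$, so $\bar\theta=\theta_0$ by A.3. A sequence in a compact set with only one limit point converges to that point. ■

### B.3 Proof of Theorem 2

In Steps 1 and 2, fix a sample path along which $\widehat f_N\to f_\varepsilon$ and $\widehat\theta_N\to\theta_0$. Almost every path qualifies, by (2) and Theorem 1. For large $N$, both $\widehat\theta_N$ and $\theta_0$ are interior minimizers of their losses, so Lemma B.1(i) gives

$$
\eta(\widehat\theta_N,\widehat f_N)=0=\eta(\theta_0,f_\varepsilon). \tag{B.2}
$$

*Step 1: Exchange the frequencies.* For each cell, both $\widehat f_N(z)/p_z(\widehat\theta_N)$ and $x_z(\widehat\theta_N)=f_\varepsilon(z)/p_z(\widehat\theta_N)$ converge to $x_z(\theta_0)\neq c$. As there are finitely many cells, for all large $N$ and every $z$ these three numbers lie on the same side of $c$. Consequently, $W(\widehat\theta_N)\to W(\theta_0)$ by continuity of $s_z$, and

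$$
\min\{\widehat f_N(z),c\,p_z(\widehat\theta_N)\}-\min\{f_\varepsilon(z),c\,p_z(\widehat\theta_N)\}
=\mathbb 1\{x_z(\widehat\theta_N)\le c\}\big(\widehat f_N(z)-f_\varepsilon(z)\big).
$$

Multiply by $s_z(\widehat\theta_N)$ and sum over $z$. By (B.1) and (B.2), the result is

$$
\eta(\widehat\theta_N,f_\varepsilon)=W(\widehat\theta_N)(\widehat f_N-f_\varepsilon). \tag{B.3}
$$

*Step 2: Factor out the estimation error.* Put $\delta_N=\widehat\theta_N-\theta_0$ and

$$
M_N=M+\frac{\big(\eta(\widehat\theta_N,f_\varepsilon)-M\delta_N\big)\,\delta_N^\top}{\|\delta_N\|^2},
$$

with $M_N=M$ if $\delta_N=0$. Since $\eta(\theta_0,f_\varepsilon)=0$, in both cases

$$
M_N\delta_N=\eta(\widehat\theta_N,f_\varepsilon).
$$

Together with (B.3), this proves (1) for all large $N$. For $\delta_N\ne0$,

$$
\|M_N-M\|=\frac{\|\eta(\theta_0+\delta_N,f_\varepsilon)-\eta(\theta_0,f_\varepsilon)-M\delta_N\|}{\|\delta_N\|},
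$$

so $M_N\to M$ by Lemma B.1(ii) and the definition of the derivative.

*Step 3: Pass to the limit.* Let $G_N=M_N^{-1}W(\widehat\theta_N)$ if $M_N$ is invertible, and $G_N=0$ otherwise. Because $M$ is invertible, almost surely $M_N$ is invertible for all large $N$ and $G_N\to M^{-1}W(\theta_0)$. By (1), the equality

$$
\sqrt N(\widehat\theta_N-\theta_0)=G_N\,\sqrt N(\widehat f_N-f_\varepsilon)
$$

holds almost surely for all large $N$, and hence with probability tending to one. By (2) and Slutsky's lemma, both sides converge in distribution to a centered Gaussian vector. Since $M$ is symmetric, its covariance matrix is

$$
M^{-1}W(\theta_0)\,\Omega\,W(\theta_0)^\top M^{-1}=M^{-1}UM^{-1}. \qquad ■
$$

[^1]: That proof also uses the identity $\Phi_d(x)+\Phi_d(-x)=1$ for the $d$-variate standard normal distribution function, which fails for $d\ge2$. Nothing below relies on that proof or its lemmas.

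[^2]: Equation (9) of Welz (2024) omits the term $-c$. This is a misprint: the term is needed for the convexity of $\rho$ asserted there and for the gradient used in the original proof. It appears, in shifted notation, in Welz et al. (2024, eq. 11). In Section 3.4, I likewise correct a denominator in the definition of $w$ that is printed as $z$ instead of $x$.
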